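# Multi-Agent Lipschitz Bandits Without Communication: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ players who collect rewards from an unknown $L$-Lipschitz function on $[0,1]^d$ for $T$ rounds. The domain is divided into $K$ cells, and players who share a cell earn nothing. Existing guarantees of order $T^{(d+1)/(d+2)}$ require a reward gap, other structural assumptions, or reward statistics exchanged through deliberate collisions. We give a protocol that requires none of these. Given ranks and a shared seed, its players avoid all collisions with probability at least $1-1/T$, and its regret on every instance is
$$O\Big(L^{\frac d{d+2}}(NT)^{\frac{d+1}{d+2}}(\log T)^{\frac1{d+2}}\Big)$$
plus a lower-order term. We prove a matching lower bound, logarithm included, for $2\le N\le K/2$ and large $T$. A central controller attains the same rate without the logarithm. The absence of communication therefore costs a factor $\Theta((\log T)^{1/(d+2)})$, independent of $N$, $K$ and $L$. The upper bound also holds for anonymous players who have no shared seed but can sense collisions.

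## 1 INTRODUCTION

A radio that shares spectrum with other radios must choose a band that nobody else is using and tune its frequency inside that band. A survey robot faces the same two decisions when it picks a zone and a position within it. The quality of a region is the height of its best point, which is expensive to find. An agent that cannot talk to the others also cannot tell them what it has found.

Chakraborty, Rege, Monteleoni and Chen (2026) formalized this problem and asked for a communication-free solution. Their main theorem has leading term $N(Lh)^{d/(d+2)}T^{(d+1)/(d+2)}$, where $h$ is the side of a cell. It assumes a known gap between the $N$-th and $(N+1)$-th best cells. Their gap-free version assumes a public coverage schedule and near-optimality dimension at most $d-1$. For arbitrary instances their exponent is $(d+2)/(d+3)$.

For collisions defined by distance, Rege, Chakraborty and Chen (2026) later obtained $\tilde O(L^{d/(d+2)}(NT)^{(d+1)/(d+2)})$. This is smaller by $N^{1/(d+2)}$ than the regret of $N$ separate learners. Their agents gain this factor by pooling their observations through intentional collisions.

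We determine what is possible in the cell model when no observation is ever shared, and make three contributions. First, we give a collision-free protocol that attains the pooled rate, times $(\log T)^{1/(d+2)}$, on every Lipschitz instance (Theorem 9.1). Second, we show that the same protocol recovers the leading term of Chakraborty et al. when a gap exists, without knowing the gap, and that our worst-case bound holds in their original model (Corollaries 9.2 and 9.3). Third, we prove that every protocol without communication must pay the logarithm (Theorem 10.1). Together, these results give the minimax regret for $2\le N\le K/2$ and long horizons, up to constants depending only on $d$.

## 2 PRELIMINARIES

Throughout, $T\ge3$, $\Lambda=\log T$ and $\alpha=\frac{d+1}{d+2}$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$.

### 2.1 Estimation and Change of Measure

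To *estimate a mean to accuracy $\eta$* is to average $\lceil2\Lambda/\eta^2\rceil$ fresh samples in $[0,1]$. By Hoeffding's inequality, the error exceeds $\eta$ with probability at most $2T^{-4}$.

For laws $P,P'$ and an event $E$, data processing gives (Garivier et al., 2019)
$$P(E)\log\frac1{P'(E)}\le \mathrm{KL}(P\|P')+\log2.\tag{1}$$

### 2.2 Finite-Armed Bandits

With $n$ arms and rewards in $[0,1]$, the MOSS policy has regret $O(\sqrt{nT})$ (Audibert and Bubeck, 2009). Suppose instead that a learner picks a member of a fixed family of $N$-subsets of the arms, observes the $N$ rewards and earns their sum. Then regret $O(\sqrt{NnT})$ is attainable (Audibert et al., 2014).

## 3 PROBLEM SETUP AND BENCHMARKS

### 3.1 Rewards, Collisions and Regret

The domain $[0,1]^d$ is partitioned into $K=h^{-d}\ge N$ cubic cells of side $h$. The unknown mean $\mu:[0,1]^d\to[0,1]$ is $L$-Lipschitz in the Euclidean norm. The players know $N$, $L>0$, $T$ and the partition.

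In each round, each player chooses a point $x$, which generates an independent sample in $[0,1]$ with mean $\mu(x)$. She earns this sample if she is alone in her cell, and zero otherwise.

Let $v_C=\sup_{x\in C}\mu(x)$, and let $\operatorname{gap}(x)=v_C-\mu(x)$ for $x\in C$. Let $\mathrm{OPT}$ be the sum of the $N$ largest values $v_C$. The regret $R(T)$ is $T\cdot\mathrm{OPT}$ minus the expected total earnings. Our rates are stated in terms of
$$\Psi=L^{\frac d{d+2}}(NT)^{\alpha}.$$

### 3.2 Information Structures

- **Silent.** The players have ranks $1,\dots,N$, private randomness, and a shared seed drawn before play. Each observes her own sample whether or not she collides, and nothing else. No player can influence what another observes. This is the undetectable-collision model of Liu and Sellke (2022).
- **Sensing.** The players are anonymous and have only private randomness. A colliding player observes $\bot$ in place of her sample. This is the model of Chakraborty et al. (2026).
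- **Centralized.** One controller chooses all points and sees all samples.

Runs under two different rules for collision feedback can be coupled until the first collision. If a protocol collides with probability at most $1/T$, changing the rule therefore changes its regret by at most $N$. Our upper and lower bounds for the silent model thus apply to collision-free protocols under any collision feedback.

## 4 OUR APPROACH: A MULTI-PHASE SILENT PROTOCOL

Each player can afford a coarse view of many cells or a fine view of a few. We therefore work in stages $s=1,\dots,S$ of precision $\Delta_s=2^{-s}$, and divide the cells into smaller blocks as the precision improves. The first three phases below recur in every stage.

- **PHASE I: SEARCH.** A player reduces the task of scoring a cell to estimating a few means.
- **PHASE II: SEATING.** The scores determine which cells of each block are to be occupied.
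- **PHASE II½: HANDOVER.** The players move to the new arrangement without colliding, although they learn it at different times.
- **PHASE III: OPTIMIZATION.** A player whose cell is final optimizes inside it.

Let $\lambda$ and $\varepsilon$ be the smallest numbers of the form $2^i$, $i\in\mathbb Z$, with
$$\lambda\ge Lh\sqrt d,\qquad \varepsilon\ge\max\Big\{\Big(\frac{K\lambda^d\Lambda}{NT}\Big)^{\frac1{d+2}},\,T^{-1/2}\Big\}.$$
Then $K\lambda^d\asymp L^d$ and $NT\varepsilon\lesssim\Psi\Lambda^{1/(d+2)}+N\sqrt T$. If $\varepsilon>1/64$ or $K>T$, player $j$ simply stays in cell $j$, and our upper bounds follow from $R(T)\le NT$. Otherwise write $\varepsilon=2^{-S}$, so that $S\lesssim\Lambda$, and set
$$g_s=\max\{1,4^{s-S+\lfloor\log_4N\rfloor}\},\qquad M_s=\max\{1,\lambda/\Delta_s\}^d,\qquad \tau_s=\Lambda\lambda^d\Delta_s^{-(d+2)}.$$
Here $g_s$ is the number of blocks and $\tau_s$ is the order of the time needed to search a cell. For $s\le S$ we have $M_s\le T$ and
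$$\frac{N\varepsilon^2}{4\Delta_s^2}\le g_s\le\max\Big\{1,\frac{N\varepsilon^2}{\Delta_s^2}\Big\},\qquad \frac{K\tau_s}{g_s}\le4T\Big(\frac{\varepsilon}{\Delta_s}\Big)^d\le\frac{4T\varepsilon}{\Delta_s}.\tag{2}$$

Divide each cell into $M_s$ congruent *$s$-cubes*. On each of them $\mu$ varies by at most $\Delta_s$. Let $s_0$ be the least $s\ge0$ with $\Delta_s\le\lambda$.

## 5 PHASE I: SCORES THAT PLAYERS CAN AGREE ON

Agreement requires much more precision than selection does, and precise estimates of $v_C$ are too expensive. We replace $v_C$ by a nearby random quantity that is cheap to refine.

### 5.1 Phase I Protocol

For each stage $s$ and cell $C$, the seed supplies one uniform point in every $s$-cube and a uniformly random ordering of these points. For $0\le l\le\lceil\log_8M_s\rceil$, let $Z_l$ consist of the first $\lceil8^{-l}M_s\rceil$ points. The seed also supplies an independent uniform $\xi_s\in[0,1)$. Define
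$$F_s(C)=\max_l\max_{x\in Z_l}\big\{\mu(x)+(1-2^{-l})\Delta_s\big\},\qquad u_s(C)=\Delta_s\Big\lfloor\frac{F_s(C)}{\Delta_s}+\xi_s\Big\rfloor.\tag{3}$$
The *score* $u_s(C)$ depends only on $\mu$ and the seed. We have $|F_s(C)-v_C|\le\Delta_s$ and $|u_s(C)-v_C|\le2\Delta_s$.

Each player keeps a private *elimination routine* for each cell, which she can pause and resume. It starts from $U_{s_0}=C$. In pass $i\ge s_0$, it estimates the average of $\mu$ on every $i$-cube in $U_i$ to accuracy $\Delta_i$, sampling at private uniform points. The cubes whose estimates are within $4\Delta_i$ of the largest form $U_{i+1}$.

For $s\ge s_0$, the *stage-$s$ search* of $C$ has three steps.

1. Run the routine for $\sum_{i=s_0}^{s-1}M_i\lceil2\Lambda/\Delta_i^2\rceil$ further visits. The set $U_s$ is then known.
2. For every $l$ and $x\in Z_l$, reserve the visits needed to estimate $\mu(x)$ to accuracy $2^{-l}\Delta_s/8$. Spend them on $x$ if $x\in U_s$, and on the routine otherwise.
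3. For every $l$, take the $J=\lceil40\Lambda\rceil$ points of $Z_l\cap U_s$ with the largest estimates, or all of them if there are fewer. The resulting pairs $(l,x)$ form the *shortlist*.

The search takes a fixed number $b_s$ of visits. Since $|Z_l|\le8^{1-l}M_s$ and $\sum_l8^{-l}4^l\le2$, we have $b_s\lesssim\tau_s$. For $s<s_0$, set $b_s=0$ and shortlist the single point of $Z_0$. Every shortlist has at most $J^*=J(\lceil\log_8T\rceil+1)\lesssim\Lambda^2$ entries.

### 5.2 Phase I Guarantees

The *clean event* $\mathcal E$ has two requirements. Every estimate completed by round $T$, including those of Section 7, meets its accuracy. For every stage, cell and $l$ with $|Z_l|\ge J$, the set $Z_{l+1}$ contains one of the $J$ points of $Z_l$ with the largest means, with ties broken by a fixed order of the cubes.

**Lemma 5.1 (Shortlists).** *We have $\Pr(\mathcal E)\ge1-1/T$. On $\mathcal E$, every stage-$s$ shortlist contains a pair attaining the maximum in (3), and all its points have gap at most $16\Delta_s$.*

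The *in-cell cost* of a visit is the gap of the point played. For an elimination step we use the average gap over the sampled cube. A single search can cost order $\tau_s\Delta_s$, but this cannot happen at many scales.

**Lemma 5.2 (Cost of Searching a Cell).** *There are $D_s(C)\ge0$, depending only on $\mu$ and the seed, such that on $\mathcal E$ any player's stage-$s$ search of $C$ has in-cell cost at most $D_s(C)$, and*
$$\sum_{s=1}^S\frac{\mathbb E D_s(C)}{\tau_s\Delta_s}\lesssim1.$$

Both proofs are in Appendix B.

## 6 PHASE II: THE SEATING PLAN

The plan is a function of the scores and the seed. Each player will learn only the part that concerns her.

### 6.1 Splitting and Reseating

The plan maintains a partition of the cells into *blocks*, a threshold for each block, and $N$ cells called *seats*, one per player. Initially there is one block with threshold $1/2$, player $j$ has cell $j$, and $u_0\equiv1/2$. Stage $s$ has two steps.

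**Split.** Halve all blocks repeatedly until there are $g_s$ of them. To halve a block, list its seats and then its other cells, and pair consecutive entries. For each pair, a fair coin sends one member left and the other right. An unpaired last entry goes to a random side. The coins come from the seed and are indexed by the block's left/right address and the pair's position. Each new block $G$ inherits its parent's threshold $\theta'$. Its *contested cells* are
$$B_G=\{C\in G:|u_{s-1}(C)-\theta'|\le24\Delta_s\}.$$

**Reseat.** Move the $m_G$ seats of $G$ to its $m_G$ cells of largest score $u_s$, breaking ties in a fixed order. A player whose cell remains a seat keeps it. The other players of the block take the new seats in order of rank. The new threshold $\theta_G$ is the number closest to $\theta'$ such that $u_s\ge\theta_G$ on the seats and $u_s\le\theta_G$ on the rest of $G$.

A halving divides both the seats and the cells as evenly as possible. Every stage-$s$ block therefore satisfies
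$$|G|\le2K/g_s,\qquad 1\le m_G\le2N/g_s.\tag{4}$$

### 6.2 Phase II Guarantees

Let $\mathcal S$ be the set of seats after stage $S$, and let $W=\mathrm{OPT}-\sum_{C\in\mathcal S}v_C$.

**Lemma 6.1 (Stability).** *Let $G$ be a stage-$s$ block.*

*(i) A cell of $G\setminus B_G$ is never contested again and never gains or loses a seat. Given the state of $G$ before reseating, the scores $u_s$ on $B_G$ determine its new seats, its new threshold and its next contested cells.*

*(ii) If $C,C'\in B_G$, then $|v_C-v_{C'}|\le56\Delta_s$.*

*(iii) If $C\in G\cap\mathcal S$ and $C'\in G\setminus\mathcal S$, then $v_{C'}\le v_C+12\Delta_s$.*

A random split may give a block more good cells than seats. The total loss from all splits is nevertheless of the order of the final precision per player.

**Proposition 6.2 (Seating Loss).** $\mathbb EW\lesssim N\varepsilon$.

**Lemma 6.3 (Cost of Visiting Other Cells).** *With $G$ ranging over the stage-$s$ blocks, let*
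$$A=\sum_{s=1}^S\tau_s\sum_G\ \sum_{C\in B_G\cap\mathcal S}\ \sum_{C'\in B_G}(v_C-v_{C'})_+.$$
*Then $\mathbb EA\lesssim NT\varepsilon$.*

The proofs are in Appendix C.

## 7 PHASE II½: COLLISION-FREE HANDOVER

### 7.1 Teams and Levels

Consider stage $s$ after the split and before reseating. If $B_G$ contains a cell that is not a seat, the players seated in $B_G$ form a *team*. A player in no team is *settled*, and at stage $S+1$ everyone is settled. By Lemma 6.1(i), a settled player stays settled on the same seat. Likewise, each team is contained in a team of the previous stage, and a member's later seats all lie in $B_G$.

A team of $m$ players has $k=|B_G|>m$ cells. Its schedule puts the $i$-th member in cell $(i+t)\bmod k$ of $B_G$ in round $t$. A settled player stays on her seat.

For each round $t$, the stage-$s$ and stage-$(s+1)$ positions of a team's members are two injections into $B_G$. At most $2m$ moves, each taking one player to an empty cell, turn the first into the second. Indeed, treat the players in order: move any other occupant of the player's target to an empty cell, and then move the player to her target.

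Fix such a path by a public rule and pad it with idle moves to length $2N$. This defines *levels* $(s,0),(s,1),\dots,(s,2N)=(s+1,0)$. A player at level $(s,i)$ in round $t$ occupies her cell in the $i$-th injection of the path for round $t$.

### 7.2 The Handover Protocol

Let $Q=2NS$, $\beta_r=(1-1/Q)^r$ and $\eta_r=\beta_r/(2Q)$. Players start at level $(1,0)$ and advance one level whenever they pass a *test*. A player's $r$-th test, counted over the whole game, lasts
$$w_r=KJ^*\lceil2\Lambda/\eta_r^2\rceil$$
rounds. The *stage-$s$ margin* of a number is its distance to $\Delta_s(\mathbb Z-\xi_s)$, the set where the rounding in (3) jumps.

- **On reaching level $(s,0)$**, a team member spends $kb_s$ rounds searching the cells of $B_G$. She then takes tests until she passes one. In test $r$, she estimates every shortlisted mean to accuracy $\eta_r$. She computes $\hat F(C)$ as the maximum in (3) over the shortlist, with estimates in place of means. She passes if $\hat F(C)$ has margin at least $\beta_r$ for every $C\in B_G$. She then rounds these values as in (3) and computes the reseating and the next split of $G$.
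- **At level $(s,i)$ with $0<i<2N$**, a test is a wait of $w_r$ rounds and is always passed.

In test rounds not used for estimation, she plays a shortlisted point of her current cell. A player who is settled on reaching $(s,0)$ remains at that level and starts Phase III. If an instruction is undefined, which can happen only outside $\mathcal E$, she plays a fixed point from then on.

**Lemma 7.1 (No Collisions).** *On $\mathcal E$, every player's computations agree with the plan, and no collision occurs.*

**Lemma 7.2 (Time in Tests).** *Let $H_{j,s}$ be the number of rounds that player $j$ spends in tests at levels $(s,0),\dots,(s,2N-1)$. Then*
$$\mathbb E[\mathbf 1_{\mathcal E}H_{j,s}]\lesssim (NK)^{3/2}\Lambda^3\sqrt T/\Delta_s.$$

The proofs are in Appendix D.

## 8 PHASE III: OPTIMIZATION WITHIN CELLS

A settled player divides her cell into $q^d$ cubes, where $q=\lceil(\lambda^2T)^{1/(d+2)}\rceil$. She runs a fresh copy of MOSS with horizon $T$ on their centers. Discretization costs at most $\lambda T/q$ and MOSS costs $O(\sqrt{q^dT})$, which gives the standard bound.

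**Proposition 8.1 (In-Cell Regret).** *A player's expected in-cell cost in Phase III is $O\big((Lh)^{d/(d+2)}T^\alpha+\sqrt T\big)$.*

## 9 END-TO-END REGRET GUARANTEES

### 9.1 A Guarantee for Every Instance

**Theorem 9.1 (Gap-Free Regret Without Communication).** *Let $d\ge1$, $1\le N\le K$ and $T\ge3$. On every $L$-Lipschitz instance, the silent protocol above has no collision with probability at least $1-1/T$, and*
$$R(T)\ \lesssim\ \underbrace{L^{\frac d{d+2}}(NT)^{\frac{d+1}{d+2}}(\log T)^{\frac1{d+2}}}_{\text{learning}}\ +\ \underbrace{N^{5/2}K^{3/2}\sqrt T\,\log^4T}_{\text{coordination}}.$$

Since $\alpha\ge2/3$, the first term dominates once $T$ exceeds a polynomial in $K$ and $1/L$.

### 9.2 Reward Gaps and the Sensing Model

**Corollary 9.2 (Unknown Gap).** *Let $\Gamma>0$ be the difference between the $N$-th and $(N+1)$-th largest $v_C$. If $T$ is large enough that $112\,\varepsilon\sqrt N\le\Gamma$, the same protocol satisfies*
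$$R(T)\lesssim N(Lh)^{\frac d{d+2}}T^{\frac{d+1}{d+2}}+\frac{NL^d\log T}{\Gamma^{d+1}}+N^{5/2}K^{3/2}\sqrt T\log^4T.$$

**Corollary 9.3 (Anonymous Players Without a Seed).** *The regret bound of Theorem 9.1 is attainable in the sensing model. Collisions are used only in the first $O(N\log T)$ rounds, to assign ranks and to transmit a random index that is independent of all rewards.*

All three results are proved in Appendix E.

## 10 MINIMAX LOWER BOUNDS

**Theorem 10.1 (The Logarithm Is Necessary).** *Let $\kappa\in(0,1)$ and $2\le N\le(1-\kappa)K$. There is $c>0$, depending only on $d$ and $\kappa$, such that for all $T\ge T_0(d,\kappa,K,L)$ every silent protocol has an $L$-Lipschitz instance with*
$$R(T)\ge c\,\Psi(\log T)^{1/(d+2)}.$$

At the critical height, a player overlooks a peak with probability at least a small inverse power of $T$. The other players must then avoid the cell she would choose after overlooking it. We show that this forces the occupant of a peak to be nearly independent of the other peaks. Two peaks are then often assigned to the same player, and one of them is lost.

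For comparison we record the centralized rate, which follows from known techniques.

**Proposition 10.2 (Centralized Rate).** *For $1\le N\le K$ and $T\ge T_0(d,K,L)$, the centralized minimax regret is $\asymp\Psi$.*

Both proofs are in Appendix F. The leading term under a gap equals $(N/K)^{1/(d+2)}\Psi$, so Proposition 10.2 shows that it cannot hold uniformly over instances when $K\gg N$. Combining the bounds gives the following.

**Corollary 10.3 (The Cost of Silence).** *For $2\le N\le K/2$ and $T\ge T_0(d,K,L)$, the silent minimax regret is $\asymp\Psi(\log T)^{1/(d+2)}$. Its ratio to the centralized minimax regret is $\asymp(\log T)^{1/(d+2)}$.*

## 11 CONCLUSION

Players who share no observations can divide a Lipschitz bandit problem among themselves almost as well as a central controller can. They need no reward gap, and their only first-order loss is a factor $(\log T)^{1/(d+2)}$.

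We have not optimized the coordination term. Our bounds also leave a factor of at most $(\log T)^{1/(d+2)}$ open in two cases: when $N/K$ approaches one, and in the sensing model when players may signal freely. The protocol relies on fixed cells and does not address the unrestricted distance-threshold benchmark.

## Appendix A: Related Work

The cell model, the benchmark, and the design of selecting cells by their maxima before optimizing inside them are due to Chakraborty et al. (2026). The closest later work is Rege et al. (2026). For proximity collisions they prove a centralized lower bound of order $\Psi$ and match it up to logarithms by exchanging reward summaries. They also adapt to a near-optimality dimension. Their geometry is harder than ours and their players can communicate, so neither result contains the other.

For finitely many arms, Bubeck and Budzinski (2020) and Bubeck et al. (2021) obtain collision-free regret $\mathrm{poly}(K)\sqrt{T\log T}$, and Liu and Sellke (2022) characterize the gap-dependent trade-offs. We take two ideas from this work: random decision boundaries, and compatible actions for players in neighboring states. Their polynomial factor multiplies the leading term. Our scores and random blocks confine it to a lower-order term. Bubeck and Budzinski also prove a $\sqrt{T\log T}$ lower bound for a full-information variant by a topological argument. Theorem 10.1 concerns bandit feedback and uses a different mechanism.

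Several other tools are borrowed. Rounding with a shared random offset is standard in replicable learning (Impagliazzo et al., 2022), and Parada et al. (2026) use it to agree on a Lipschitz constant. The elimination routine is a batched form of zooming (Kleinberg et al., 2008; Feng et al., 2022). Controlling ranks by a random subsample is familiar from selection algorithms (Floyd and Rivest, 1975). Hidden-peak instances go back to Kleinberg (2004). Corollary 9.3 combines Musical Chairs (Rosenski et al., 2016), collision signalling (Boursier and Perchet, 2019) and the seed table of Newman (1991). Gan (2026) also coordinates players through an index into a public table.

## Appendix B: Proofs for Phase I

We repeatedly use the following geometric sum. For $y,c>0$,
$$\sum_{i:\,y\le c\Delta_i}y/\Delta_i\le2c.\tag{5}$$

### B.1 Shortlists (Lemma 5.1)

At most $NT\le T^2$ estimates are begun. Each has its target and sample size fixed before its samples are drawn. So some estimate fails with probability at most $2T^{-2}$.

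Given the set $Z_l$, the set $Z_{l+1}$ is a uniformly random subset containing at least an eighth of it. It misses $J$ given points with probability at most $(7/8)^J\le T^{-5}$. There are at most $T^3$ triples $(s,C,l)$. Hence $\Pr(\mathcal E^c)\le3T^{-2}\le1/T$.

On $\mathcal E$, every computed set $U_i$ satisfies
$$\{x\in C:\operatorname{gap}(x)\le2\Delta_i\}\subseteq U_i\subseteq\{x\in C:\operatorname{gap}(x)\le16\Delta_i\}.\tag{6}$$
This holds for $i=s_0$, since all gaps are at most $\min\{1,\lambda\}=\Delta_{s_0}$. Suppose it holds for $i$. Each estimate in pass $i$ is within $\Delta_i$ of its cube's average, and so within $2\Delta_i$ of $\mu$ throughout the cube. The largest estimate therefore lies in $[v_C-2\Delta_i,v_C+\Delta_i]$. A cube containing a point of gap at most $\Delta_i$ has estimate at least $v_C-3\Delta_i$ and is kept. Every point of a kept cube has gap at most $8\Delta_i$. This proves (6) for $i+1$.

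The claim about gaps follows from (6). For $s<s_0$ both claims about the shortlist are immediate, because $\lambda<\Delta_s$ and $|Z_0|=1$.

Now let $s\ge s_0$, and let $(l,x^*)$ attain $F_s(C)$. Then $\mu(x^*)\ge v_C-2\Delta_s$, so $x^*\in U_s$. If $|Z_l|<J$, the pair is shortlisted. Otherwise maximality gives
$$\max_{Z_{l+1}}\mu\le\mu(x^*)-2^{-l}\Delta_s/2.$$
Any point of $Z_l\cap U_s$ whose estimate is at least that of $x^*$ has mean at least $\mu(x^*)-2^{-l}\Delta_s/4$. It is thus strictly better than every point of $Z_{l+1}$. On $\mathcal E$ there are fewer than $J$ such points, so $(l,x^*)$ is shortlisted. ∎

### B.2 Cost of searching a cell (Lemma 5.2)

Set $D_s(C)=0$ for $s<s_0$. Let $\gamma$ be the gap of a uniform point of $C$, and put
$$a(y)=\Pr(\gamma\le y),\qquad a_i=a(16\Delta_i)>0,\qquad e_i=\mathbb E[\gamma\mathbf 1\{\gamma\le16\Delta_i\}].$$
For $s\ge s_0$, we define $D_s(C)$ as the sum of two bounds.

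*Visits to the sets $Z_l$.* By (6), a visit reserved for $x$ and spent on $x$ costs at most $\operatorname{gap}(x)\mathbf 1\{\operatorname{gap}(x)\le16\Delta_s\}$. The first bound is the sum of this quantity over all reserved visits. Each position of the random ordering holds a uniform point of $C$, so its expectation is $O(\tau_se_s)$. By (5), $\sum_se_s/\Delta_s\le32$.

*Elimination steps.* By (6), pass $i$ costs $O(\tau_ie_i)$. By the end of stage $s$, the routine has made $O(\tau_s)$ steps. If pass $i$ has begun by then, we claim that $a_i\tau_i\le c\tau_s$ for a constant $c=c(d)$. For $i<s_0+3$, this follows from $\tau_i\lesssim\tau_{s_0}\le\tau_s$. Otherwise pass $i-3$ is complete. By (6) it covered at least a fraction $a_i$ of the cell, so it took at least $a_i\tau_{i-3}\asymp a_i\tau_i$ steps.

The second bound is therefore a constant times $\sum_{i\ge s_0:\,a_i\tau_i\le c\tau_s}\tau_ie_i$. The sequence $\tau_s\Delta_s=(\Lambda\lambda^d)^{1/(d+2)}\tau_s^\alpha$ is geometric. Exchanging the sums and applying (5),
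$$\sum_s\frac1{\tau_s\Delta_s}\sum_{i:\,a_i\tau_i\le c\tau_s}\tau_ie_i\ \lesssim\ \sum_i\frac{e_i}{a_i^\alpha\Delta_i}\ \le\ 32\,\mathbb E[a(\gamma)^{-\alpha}].$$
Finally, $\Pr(a(\gamma)\le p)\le p$ for all $p$. Hence $\mathbb E[a(\gamma)^{-\alpha}]\le\int_0^1p^{-\alpha}dp=d+2$. ∎

## Appendix C: Proofs for Phase II

### C.1 Stability (Lemma 6.1)

We have $|u_s-u_{s-1}|\le6\Delta_s$. The old seats of $G$ therefore have $u_s\ge\theta'-6\Delta_s$, and its other cells have $u_s\le\theta'+6\Delta_s$. So the $m_G$-th largest score is at least $\theta'-6\Delta_s$, and the next one, if it exists, is at most $\theta'+6\Delta_s$. The admissible thresholds form the interval between these two scores. Hence
$$|\theta_G-\theta'|\le6\Delta_s.\tag{7}$$

(i) Suppose $u_{s-1}(C)>\theta'+24\Delta_s$. Then $C$ was a seat, and
$$u_s(C)>\theta'+18\Delta_s\ge\theta_G+24\Delta_{s+1}.$$
So $C$ remains a seat and satisfies the same hypothesis at the next stage. The case below the threshold is symmetric.

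Reseating thus moves seats only within $B_G$, to its highest-scoring cells. The constraints that uncontested cells place on $\theta_G$ hold throughout the interval in (7), so they do not affect its value.

(ii) A contested cell satisfies $|v_C-\theta'|\le24\Delta_s+2\Delta_{s-1}=28\Delta_s$.

(iii) By (7), every final threshold inside $G$ is within $6\Delta_s-6\Delta_S$ of $\theta_G$. Also $|u_S-v|\le2\Delta_S$. Thus $v_C\ge\theta_G-6\Delta_s$ and $v_{C'}\le\theta_G+6\Delta_s$. ∎

### C.2 Seating loss (Proposition 6.2)

Fix a set $\mathcal O$ of $N$ cells with the largest values. Let $\theta^*=\min_{C\in\mathcal O}v_C$ and $\rho_C=|v_C-\theta^*|$. Call a cell *misplaced* if it lies in exactly one of $\mathcal O$ and $\mathcal S$. Since $|\mathcal O|=|\mathcal S|$, the loss $W$ is the sum of $\rho_C$ over the misplaced cells.

Fix one side, either $\mathcal O$ or its complement. Let $\ell(x)$ be the expected number of misplaced cells on that side with $\rho_C>x$. Let $n(x)$ be the number of cells on that side with $\rho_C\le x$, capped at $N$. It suffices to show that $\int_0^1\ell(x)\,dx\lesssim N\varepsilon$. We first prove that, for $24\varepsilon\le x\le1$,
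$$\ell(x)\lesssim\min\Big\{\frac{N\varepsilon}x,\ \frac{(N\varepsilon/x)^2}{n(x/2)}\Big\}.\tag{8}$$

Choose $s$ with $x/48<\Delta_s\le x/24$, and let $G$ be a stage-$s$ block.

- On the side $\mathcal O$, let $Y=\{C:v_C>\theta^*+x/2\}$ and $V_G=|G\cap Y|-m_G$. If $G$ contains a cell counted by $\ell(x)$, Lemma 6.1(iii) gives $G\cap\mathcal S\subseteq Y$. The counted cells lie in $Y\setminus\mathcal S$.
- On the other side, let $Y$ consist of $\mathcal O$ and $n(x/2)$ further cells with $\rho_C\le x/2$, and let $V_G=m_G-|G\cap Y|$. If $G$ contains a counted cell, Lemma 6.1(iii) gives $G\cap Y\subseteq\mathcal S$. The counted cells lie in $\mathcal S\setminus Y$.

In both cases $\ell(x)\le\sum_G\mathbb E(V_G)_+$, and the initial block has $V=-n(x/2)$.

Reseating does not change $V$. Halving a block $G$ gives each child $V_G/2$ plus a centered term of conditional variance at most $(|G\cap Y|+m_G)/2$. Indeed, with $y=\mathbf 1_Y-\mathbf 1_{\text{seats}}$, a pair $\{C,C'\}$ contributes variance $(y_C-y_{C'})^2/4\le(y_C^2+y_{C'}^2)/2$. An unpaired cell is the case $y_{C'}=0$.

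At a fixed address of depth $b$, we have $\mathbb E(|G\cap Y|+m_G)\le3N2^{-b}$. The variances of $V$ along an address therefore satisfy $\sigma_{b+1}^2\le\sigma_b^2/4+\frac32N2^{-b}$, which gives $\sigma_b^2\le6N2^{-b}$. So each stage-$s$ variable $V_G$ has mean $-n(x/2)/g_s$ and variance at most $6N/g_s$.

A variable $V$ with mean $-a\le0$ and variance $\sigma^2$ satisfies $\mathbb EV_+\le\min\{\sigma,\sigma^2/(4a)\}$, where the second bound uses $(z-a)_+\le z^2/(4a)$. Therefore
$$\ell(x)\lesssim\min\{\sqrt{Ng_s},\ Ng_s/n(x/2)\}.$$
If $g_s=1$, then $V_G\le0$ and $\ell(x)=0$. Otherwise (2) gives $g_s\lesssim N\varepsilon^2/x^2$. This proves (8).

Now let $x_0=\sup\{x\in(0,1]:x\,n(x)\le48N\varepsilon\}$, so that $x_0\ge48\varepsilon$. At most $N$ cells on a side are misplaced. Hence, for every $x$,
$$\ell(x)\le\ell(x_0/2)+n(x_0/2)\lesssim N\varepsilon/x_0.$$
The integral over $x\le4x_0$ is thus $O(N\varepsilon)$. For $4x_0<x\le1$, we have $n(x/2)\ge n(2x_0)>24N\varepsilon/x_0$. Then (8) gives $\ell(x)\lesssim N\varepsilon x_0/x^2$, whose integral over this range is also $O(N\varepsilon)$. ∎

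### C.3 Cost of visiting other cells (Lemma 6.3)

By (2) and (5), every $y>0$ satisfies
$$\sum_{s\le S:\,y\le57\Delta_s}\frac{\tau_s\,y}{g_s}\lesssim\frac{T\varepsilon}K.\tag{9}$$
We divide the nonzero terms of $A$ into three classes and use Lemma 6.1(ii) in each.

*Terms with $C\in\mathcal O$.* Two distinct cells stay together in a halving with conditional probability at most $1/2$. They therefore share a stage-$s$ block with probability at most $1/g_s$. Apply (9) with $y=v_C-v_{C'}$ and sum over at most $NK$ pairs. The expected total is $O(NT\varepsilon)$.

*Terms with $C\notin\mathcal O$ and $\rho_C\ge\Delta_s$.* Here $C$ is misplaced and $v_C-v_{C'}\le56\rho_C$. By (4) there are at most $2K/g_s$ choices of $C'$, and by (2), $\sum_sK\tau_s/g_s\le8T$. The total is $O(TW)$, and Proposition 6.2 applies.

*Terms with $C\notin\mathcal O$ and $\rho_C<\Delta_s$.* Here $v_C-v_{C'}\le\rho_{C'}\le57\Delta_s$. By (4), each $C'$ is paired with at most $2N/g_s$ cells $C$. Apply (9) with $y=\rho_{C'}$ and sum over the $K$ cells $C'$. The total is $O(NT\varepsilon)$. ∎

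## Appendix D: Proofs for Phase II½

### D.1 No collisions (Lemma 7.1)

Work on $\mathcal E$. By Lemma 5.1, test $r$ at level $(s,0)$ gives $|\hat F(C)-F_s(C)|\le\eta_r<\beta_r$. A player who passes therefore computes the scores exactly. By Lemma 6.1(i) and induction, she follows the plan.

Let $j$ and $j'$ belong to the same stage-$s$ team, and hence to the same team at all earlier stages. We claim that, for every level $\ell$ before $(s+1,0)$:

> If $j$ leaves $\ell$ by passing test $r$, then $j'$ has left $\ell$ once she completes test $r+1$.

We use induction on $\ell$. Player $j$ left the preceding level, if there is one, by test $r-1$. So $j'$ takes test $r+1$ at level $\ell$ or higher. Suppose she takes it at level $\ell$. If it is a wait, she passes. Otherwise, because $j$ passed test $r$, all her margins are at least $\beta_r-\eta_r-\eta_{r+1}\ge\beta_{r+1}$, and again she passes. This proves the claim.

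Suppose that in some round $j'$ is at such a level $\ell$, while $j$ is at least two levels higher. Let $r$ be the test at which $j$ left $\ell$. Then $j$ has completed tests $1,\dots,r+1$ and all searches at levels up to $\ell$. These have the same lengths for $j'$, who has made no other search. So $j'$ has also completed test $r+1$, contradicting the claim.

Now take any two players in any round, and write the lower of their levels as $(s,i)$ with $i<2N$. From level $(s,0)$ onward, a team member stays in her team's set $B_G$ and a settled player stays on her seat. These sets are disjoint for different teams and settled players. So the two players can collide only if they belong to the same stage-$s$ team.

In that case their levels are equal or consecutive. The corresponding injections differ in the position of at most one player. One of these injections therefore gives the actual cells of both players, and those cells are distinct. ∎

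### D.2 Time in tests (Lemma 7.2)

Let $X$ be the smallest stage-$i$ margin of $F_i(C)$ over all $i\le s$ and all cells $C$. Since $\xi_i$ is independent of $F_i$,
$$\Pr(X\le y)\le\sum_{i\le s}2Ky/\Delta_i\le4Ky/\Delta_s.$$

Let $r^*$ be the first index with $2\beta_{r^*}\le X$. On $\mathcal E$, every test of index at least $r^*$ taken in stages $1,\dots,s$ is passed. There are at most $Q$ levels to leave, so no test in these stages has index above $r^*+Q$. Moreover $\beta_{r^*+Q}\ge X/16$. Summing the geometric sequence of lengths gives
$$H_{j,s}\le\min\{T,P/X^2\},\qquad\text{where }P\asymp K\Lambda^3Q^3.$$
Hence
$$\mathbb E[\mathbf 1_{\mathcal E}H_{j,s}]\le\int_0^T\Pr\big(X\le\sqrt{P/t}\big)\,dt\le\frac{8K\sqrt{PT}}{\Delta_s}.$$
The lemma follows from $Q\lesssim N\Lambda$. ∎

## Appendix E: Global Regret Bounds

### E.1 Proof of Theorem 9.1

Lemmas 5.1 and 7.1 give the collision bound.

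Let $\bar\mu_{j,t}$ be the mean at player $j$'s point in round $t$, averaged over the sampled cube if the round is an elimination step. This averaging does not change expectations. Let $C_j$ be her final seat in the plan. The plan is defined for all stages, even if the horizon ends before she reaches them. Collisions and the event $\mathcal E^c$ each contribute at most $N$, so
$$R(T)\le2N+T\,\mathbb EW+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j,t}(v_{C_j}-\bar\mu_{j,t})\Big].$$
Proposition 6.2 gives $T\,\mathbb EW\lesssim NT\varepsilon$. We split the last sum by the type of round.

*Search rounds.* A visit to $C'$ costs $v_{C_j}-v_{C'}$ plus its in-cell cost. A team member has $C_j\in B_G\cap\mathcal S$ and makes at most $b_s\lesssim\tau_s$ search visits to each cell of $B_G$. The first parts therefore total $O(A)$, and Lemma 6.3 applies. At most $2N/g_s$ players search a given cell at stage $s$. By (2) and Lemma 5.2, the expected in-cell costs total at most
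$$\sum_C\sum_s\frac{2N}{g_s}\mathbb ED_s(C)\le\frac{8NT\varepsilon}K\sum_C\sum_s\frac{\mathbb ED_s(C)}{\tau_s\Delta_s}\lesssim NT\varepsilon.$$

*Test rounds.* By Lemmas 5.1 and 6.1(ii), a test round at stage $s$ costs at most $72\Delta_s$. Summing Lemma 7.2 over $N$ players and $S$ stages gives $O(N^{5/2}K^{3/2}\Lambda^4\sqrt T)$.

*Phase III rounds.* On $\mathcal E$, player $j$ is in $C_j$. Her in-cell cost is nonnegative, so the indicator can be dropped. Proposition 8.1 and $h^d=1/K\le1/N$ give a total of $O(\Psi+N\sqrt T)$.

The theorem follows from $NT\varepsilon\lesssim\Psi\Lambda^{1/(d+2)}+N\sqrt T$. ∎

### E.2 Proof of Corollary 9.2

Let $s$ be the first index with $56\Delta_s<\Gamma$. Then $\Delta_s\ge\Gamma/112\ge\varepsilon\sqrt N$, so $s\le S$ and $g_s=1$. Lemma 6.1(iii) gives $\mathcal S=\mathcal O$, and hence $W=0$.

By Lemma 6.1(ii), the contested cells at stage $s$ lie all inside $\mathcal O$ or all outside it. The number of seats among them never changes afterwards, so either all of them are seats or none is. Every player is therefore settled at stage $s$.

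By Lemmas 5.2 and 6.1(ii), the earlier searches have expected cost
$$O\Big(\sum_{i<s}NK\tau_i\Delta_i\Big)=O\big(NL^d\Lambda/\Gamma^{d+1}\big).$$
The tests are bounded as in E.1, and Phase III is bounded by Proposition 8.1. ∎

### E.3 Proof of Corollary 9.3

We may assume $\varepsilon\le1/64$ and $K\le T$, since otherwise any policy meets the bound. Then $N\le T$ and $L^d\lesssim T^2$.

*Shortening the seed.* Let each player replace a sample $y$ by a Bernoulli$(y)$ bit and treat $\bot$ as zero. Given ranks and a seed $\omega$, the regret under sensing feedback is then a function $R(\mu,\omega)\in[0,NT]$. By Section 3.2, its mean over $\omega$ obeys the bound of Theorem 9.1. Coupling the bits gives
$$|R(\mu,\omega)-R(\mu',\omega)|\le3(NT)^2\|\mu-\mu'\|_\infty.$$

Rounding values on a grid shows that the admissible means have an $(NT)^{-2}$-net of size $\exp(T^{O(1)})$. By Hoeffding's inequality and a union bound, there is a table of $T^{O(1)}$ seeds whose average regret exceeds $\mathbb E_\omega R(\mu,\omega)$ by at most one for every $\mu$ in the net. The excess is then $O(1)$ for every admissible $\mu$. Fix this table as part of the protocol. An index into it has $O(\Lambda)$ bits.

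*Ranks and index.* Run Musical Chairs on the first $N$ cells for $\lceil eN\log(NT)\rceil$ rounds. A player picks uniformly among these cells until she is alone in one, then stays there and takes its number as her rank. An unranked player succeeds in a round with probability at least $1/(eN)$. So all players obtain ranks except with probability $1/T$.

Player 1 now draws a uniform index. She sends each bit to each other player in turn, by either entering that player's cell or staying in her own.

These steps take $O(N\Lambda)$ rounds and cost $O(N^2\Lambda)$ in expectation. The players then run the protocol for the remaining rounds. Stopping it early does not increase its regret, because every round has nonnegative expected regret. ∎

## Appendix F: Minimax Lower Bounds

Divide each cell into $q^d$ congruent cubes, called *sites*. Let $\zeta=Lh/(2q)$, so that there are $n=(L/(2\zeta))^d$ sites. A *peak* at a site is the cone of slope $L$ and height $\zeta$ on its inscribed ball.

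Our instances have Bernoulli rewards, with mean $1/2$ plus one peak at each site of some set. They are $L$-Lipschitz. For large $T$, our choices of $q$ give $\zeta\le1/4$. Adding a peak then contributes at most $4\zeta^2$ to the KL divergence per sample at its site, with the instance without that peak as the first argument.

### F.1 Proof of Theorem 10.1

Fix $\delta=\delta(\kappa)>0$ with $12\sqrt{8\delta}<\kappa^2/120$. Let $q$ be the least positive integer such that
$$\frac{4\zeta^2NT}{n}\le\frac{\delta\Lambda}{4(d+2)}.\tag{10}$$
For large $T$, we have $NT\zeta\ge c'\Psi\Lambda^{1/(d+2)}$ with $c'=c'(d,\kappa)>0$. Suppose that a silent protocol has regret at most $\delta NT\zeta$ on every instance with at most $N$ peaks. We derive a contradiction.

Draw the seed $\omega$, a uniform round $t$, and uniform sites $z_1,\dots,z_{2N}$, all independently. For each $I\subseteq[2N]$ with $N/2\le|I|\le N$, let *run $I$* be a play with seed $\omega$ and peak set $\{z_i:i\in I\}$. Different runs use independent samples and private randomness. For $i\in I$, let $o_I(i)$ be the sole occupant of the cell of $z_i$ in round $t$ of run $I$. Set $o_I(i)=\bot$ if there is no sole occupant.

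We use one counting bound. Let $k_C$ be the number of $i\in I$ with $z_i$ in $C$. Then $\mathbb E\sum_Ck_C^2\le N+N^2/K\le2N$. Let $\mathcal C$ be a random set of cells whose joint law with $(z_i)_{i\in I}$ is invariant under permutations of $I$. By Cauchy–Schwarz, each $i\in I$ satisfies
$$\Pr(z_i\text{ lies in a cell of }\mathcal C)=\frac1{|I|}\mathbb E\sum_{C\in\mathcal C}k_C\le\sqrt{8\,\mathbb E|\mathcal C|/N}.\tag{11}$$

**Step 1: most peaks are occupied.** Each cell with a peak and no sole occupant adds at least $\zeta$ to the regret of a round. The expected number of such cells in round $t$ is thus at most $\delta N$. By (11), $\Pr(o_I(i)=\bot)\le\sqrt{8\delta}$.

**Step 2: adding peaks rarely changes an occupant.** Let $I\subset I^+$ be two of the index sets above, and fix a player $j$. Let $P^+$ be the joint law of $\omega$, $t$, the sites, and all players' histories in run $I^+$. Let $P_j$ be the same law with $j$'s history taken from run $I$.

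In the silent model, the players' histories are independent given the seed and the sites. So only $j$'s samples contribute to $\mathrm{KL}(P_j\|P^+)$. The sites indexed by $I^+\setminus I$ are independent of run $I$. In that run, $j$ therefore samples them at most $NT/n$ times in expectation. Hence $\mathrm{KL}(P_j\|P^+)$ is at most the left side of (10).

Let $E_j$ be the event that $j$ shares her cell in round $t$. A round with a collision has regret at least $1$, since two players lose the baseline $1/2$. So, for large $T$,
$$P^+(E_j)\le\delta N\zeta\le T^{-1/(2(d+2))}.$$
Now (1) and (10) give $P_j(E_j)\le\delta/2+2(d+2)(\log2)/\Lambda\le\delta$ for large $T$.

Suppose a cell has sole occupant $j$ in run $I$ and a different sole occupant in run $I^+$. Then $E_j$ occurs for the histories defining $P_j$. Each $j$ accounts for at most one such cell, so the expected number of these cells is at most $\delta N$. By (11) and Step 1, every $i\in I$ satisfies
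$$\Pr\big(o_I(i)=o_{I^+}(i)\ne\bot\big)\ge1-3\sqrt{8\delta}.\tag{12}$$

**Step 3: each site has an owner.** Let $I=[N]$ and $I'=\{1\}\cup\{N+2,\dots,2N\}$. We pass from $I$ to $I'$ in at most four steps between nested sets. Delete $\lfloor N/2\rfloor$ of the indices $2,\dots,N$ and add as many new ones. Then delete the rest of $2,\dots,N$ and add the remaining new ones. All these sets contain $1$ and have size in $[N/2,N]$. By (12),
$$\Pr\big(o_I(1)=o_{I'}(1)\ne\bot\big)\ge1-12\sqrt{8\delta}.$$

Given $(\omega,t,z_1)$, the variables $o_I(1)$ and $o_{I'}(1)$ are independent and identically distributed. Let $p_j$ be their conditional probability of equalling $j$. Define the *owner* $\phi(z_1)=\phi_{\omega,t}(z_1)$ to be the least $j$ maximizing $p_j$. Since $\sum_jp_j^2\le\max_jp_j$, we get $\Pr(o_I(1)\ne\phi(z_1))\le12\sqrt{8\delta}$.

Call $i\in[N]$ *wrong* if $o_I(i)\ne\phi(z_i)$. By symmetry,
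$$\mathbb E[\text{number of wrong indices}]\le12\sqrt{8\delta}\,N.\tag{13}$$

**Step 4: owners often have two peaks.** Condition on $(\omega,t)$, which fixes $\phi$. For $i\in[N]$, let $i^-$ be the largest smaller index whose site has the same owner, if there is one. Call $i$ a *conflict* if $i^-$ exists and $z_{i^-}$ and $z_i$ lie in different cells. A player occupies only one cell, so in that case $i$ or $i^-$ is wrong. Each index belongs to at most two such pairs. The number of wrong indices is therefore at least half the number of conflicts.

Let $f_j$ be the fraction of sites owned by $j$. The players with $f_j\ge(1-\kappa/2)/N$ together own at least a fraction $\kappa/2$ of the sites. Suppose $z_i$ has such an owner $j$, and $i\ge N/2+1$. Then $i^-$ exists with probability at least $1-e^{-1/4}\ge1/5$. Given that it exists, $z_{i^-}$ is uniform on $j$'s sites. It lies in the cell of $z_i$ with probability at most
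$$\frac1{Kf_j}\le\frac{1-\kappa}{1-\kappa/2}\le1-\frac\kappa2.$$
There are $\lfloor N/2\rfloor\ge N/3$ such indices $i$. The expected number of wrong indices is thus at least
$$\frac12\cdot\frac N3\cdot\frac\kappa2\cdot\frac15\cdot\frac\kappa2=\frac{\kappa^2N}{120}.$$
This contradicts (13). ∎

### F.2 Proof of Proposition 10.2

*Upper bound.* Use the centers of the sites as arms, and allow every $N$-set of arms in distinct cells. By Section 2.2, the regret is $O(\sqrt{NKq^dT}+NTLh/q)$. Taking $q=\lceil(NTL^2h^2/K)^{1/(d+2)}\rceil$ gives $O(\Psi)$ for large $T$.

*Lower bound.* We adapt the construction of Rege et al. (2026), which hides peaks in separate parts of the domain. Let $q$ be the least positive integer with $n\ge256NT\zeta^2$. For large $T$, we have $NT\zeta\asymp\Psi$.

Form $N$ disjoint groups of $\lfloor K/N\rfloor$ cells. Each has $n'\ge n/(2N)$ sites, and $n'\ge16$ for large $T$. Independently for each group, with probability $1/2$, place a peak at a uniform site of the group.

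Let $t_a$ be the expected number of samples in group $a$, conditional on that group having no peak. Then $\sum_at_a\le2NT$, so at least $N/2$ groups have $t_a\le4T$. Fix such a group, and let $t_{a,z}$ be the part of $t_a$ spent at site $z$.

By Pinsker's inequality, a peak at $z$ is played in at most $t_{a,z}+T\sqrt{2\zeta^2t_{a,z}}$ rounds in expectation. The average of this quantity over $z$ is at most
$$4T/n'+T\sqrt{8\zeta^2T/n'}\le T/2.$$
Each peak costs $\zeta$ in every round in which it is not played. The average regret is therefore at least $\frac N2\cdot\frac12\cdot\frac T2\,\zeta\asymp\Psi$. ∎
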